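# Sparse Noise with Varying Support and the Optimal Error of Private Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard differentially private mechanisms draw their answers from exponential families. These distributions have fixed support, and the largest error among $k$ answers pays for a union bound. Steinke and Ullman asked whether this cost can be avoided. Two solutions are known, both up to unspecified constants: one needs all queries in advance, and the other restricts the privacy parameter $\delta$.

This paper determines the optimal error, including its leading constant, using sparse continuous distributions. First, we introduce *ladders*, families of densities whose support grows with a hidden level shared by all queries. With Tsallis regularizers, they give an entmax mechanism that avoids the union bound for adaptive queries and every $\delta$, with probability one. With a regularizer on the derivative of the density, they give expected maximum error $(1+o(1))(k/\varepsilon)\,\Psi(\log(\varepsilon/\delta)/k)$ as $k\to\infty$ and $\delta/\varepsilon\to0$, for an explicit function $\Psi$. We prove a matching lower bound for all mechanisms. The function satisfies $\Psi(c)\sim\pi\sqrt{2c}$ near zero and reaches the pure-privacy value $1$ exactly at $c=\log2-\frac12$. Finally, we apply these results to adaptive data analysis.

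## 1 Introduction

Answering numerical queries is the basic task of differential privacy (Dwork et al., 2006). For $k$ queries of sensitivity one, Gaussian noise gives $(\varepsilon,\delta)$-privacy with error of order $\sqrt{k\log(1/\delta)}/\varepsilon$ per query, and this order is necessary (Steinke and Ullman, 2016). However, the **maximum error** of Gaussian noise is larger by a factor $\sqrt{\log k}$. Steinke and Ullman (2016) and Ganesh and Zhao (2021) reduced this factor, and Steinke and Ullman (2020) posed its removal as an open problem.

Two works removed it. Ghazi et al. (2021) cover every $\delta$, but their queries are fixed in advance and their bound holds in expectation. Dagan and Kur (2022) handle **adaptive queries** with a bound that holds **with probability one**, but they require $\log(1/\delta)\le k/\operatorname{polylog}k$. To our knowledge, no mechanism was known to have all these properties. The leading constant was also unknown, as was the shape of the transition to the error $k/\varepsilon$ of pure privacy.

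In a separate line of work, Martins et al. (2022) constructed densities with **sparse and varying support** as regularized prediction maps,
$$\hat p_\Omega[f]=\arg\max_p\ \mathbb E_p[f]-\Omega(p).$$
Tsallis regularizers give truncated powers of the score $f$, and total variation or Sobolev regularizers control the derivative of the density.

**This paper.** Sparse densities bound the error automatically. Their drawback is that an answer near the edge of the support can be impossible under a neighboring dataset. We remove this drawback by letting the support vary with a single hidden variable.

Let $\mathsf E(k,\varepsilon,\delta)$ be the infimum of the expected maximum errors that $(\varepsilon,\delta)$-private mechanisms can guarantee for $k$ adaptive queries of sensitivity one, for every data universe and dataset size. Let $\mathsf B(k,\varepsilon,\delta)$ be the corresponding infimum of error bounds that hold with probability one. Define
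$$I(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m),$$
$$K(\theta)=\int_0^1\frac{dm}{\theta+I(m)},\qquad \Psi(c)=\inf_{\theta>0}\,(\theta+c)K(\theta),\qquad\Psi(\infty)=1.$$

**Proposition 1 (Optimal error).** *Let $0<\varepsilon\le1$, $0\le\delta\le\varepsilon$, and $L=2+\log(\varepsilon/\delta)$.*

*(a) For every $k$,*
$$\mathsf E\le\frac{\big(\sqrt{k\Psi(L/k)}+1\big)^2}{\varepsilon},\qquad \mathsf B\le\frac{\big(\sqrt{k\Psi(L/k)}+\sqrt L\big)^2}{\varepsilon}.$$

*(b) Along any sequence of parameters with $k\to\infty$ and $\delta/\varepsilon\to0$,*
$$\mathsf E=(1+o(1))\,\frac k\varepsilon\,\Psi\!\left(\frac Lk\right).$$

*(c) For fixed $\varepsilon$ and fixed $\delta\in(0,1)$, $\mathsf B=(\pi+o(1))\,\sigma\sqrt k$. Here $\sigma$ is the smallest standard deviation of Gaussian noise that makes one query $(\varepsilon,\delta)$-private.*

*The lower bounds hold already for non-adaptive counting queries.*

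The Gaussian mechanism has maximum error close to $\sqrt{2\log k}\,\sigma\sqrt k$. Part (c) therefore says that **the union bound factor $\sqrt{2\log k}$ can be replaced by $\pi$, and no smaller constant holds with probability one**.

**Previous papers.** From Martins et al. (2022) we take entmax densities on general domains, which have varying support. The regularizer of §4 resembles their penalties on the derivative. Their paper does not study privacy. Shifting one hidden variable between neighboring datasets is familiar from the sparse vector technique (Dwork et al., 2009). The ladders of §3–4 and the lower bounds of §5 are, to our knowledge, new.

**Notation.** Datasets $x,x'$ are neighbors if they differ in one row. A query $q$ has sensitivity one if $|q(x)-q(x')|\le1$ for all neighbors. An analyst chooses each query after seeing the earlier answers. A mechanism is $(\varepsilon,\delta)$-private if, for every analyst, the laws $P,Q$ of the transcript on neighbors satisfy $P(A)\le e^\varepsilon Q(A)+\delta$ for all events $A$. It suffices to consider deterministic analysts. We write $[t]_+=\max\{t,0\}$ and keep the assumptions of Proposition 1 throughout.

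**Table of contents.**

- §2 Ladders of Sparse Densities
- §3 Tsallis Regularizers and the Entmax Mechanism
- §4 Derivative Regularizers and the Optimal Ladder
- §5 Lower Bounds
- §6 Adaptive Data Analysis
- §7 Related Work

## 2 Ladders of Sparse Densities

### 2.1 Warm-up: Uniform noise

Let $p_s$ be uniform on $[-R-s,R+s]$, for $s=0,1,\dots$ For $|v|\le1$, the support of $p_s(\cdot-v)$ lies inside that of $p_{s+1}$, and $p_s(\cdot-v)\le e^{1/R}p_{s+1}$. Draw one level $s$ with probability proportional to $e^{-\eta s}$, keep it secret, and add independent noise from $p_s$ to every query.

Comparing level $s$ on $x$ with level $s+1$ on $x'$ shows that this mechanism is $(k/R+\eta,0)$-private. Its expected maximum error is at most $R+1/\eta$. Optimizing $R$ and $\eta$ gives Proposition 1(a) for $\delta=0$. This is a variant of the $\ell_\infty$ mechanism (Hardt and Talwar, 2010; Steinke and Ullman, 2016).

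### 2.2 Definition and properties

The warm-up needs only a one-sided comparison between consecutive levels. We now relax that comparison to a moment bound.

**Definition 2 (Ladder).** Let $a>1$ and $\theta>0$. An *$(a,\theta)$-ladder* assigns a density $p^x_s$ on answers to each query, dataset $x$, and level $s\in\{0,1,\dots\}$. For all neighbors $x,x'$ and all $s$, it must satisfy $p^x_s\ll p^{x'}_{s+1}$ and
$$\int (p^x_s)^a\,(p^{x'}_{s+1})^{1-a}\le e^\theta .$$

The next result, proved in Appendix A, shows that **the change of support is paid for once, however many queries are asked**.

**Proposition 3 (Privacy of ladders).** *Let $\delta>0$ and $\varepsilon=\varepsilon_0+\eta$, with $\varepsilon_0,\eta>0$. Take an $(a,\theta)$-ladder with $a\varepsilon_0\ge k\theta+L$. Draw a secret level $s\in\{0,\dots,\lfloor L/\eta\rfloor\}$ with probability proportional to $e^{-\eta s}$, and answer each of $k$ adaptive queries with a fresh sample from $p_s^x$. This mechanism is $(\varepsilon,\delta)$-private. Moreover, $\mathbb E[s]\le1/\eta$.*

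## 3 Tsallis Regularizers and the Entmax Mechanism

A selection query is a score $f_x:S\to\mathbb R$ such that $f_x(t)$ has sensitivity one for every $t$. The error of an answer $t$ is the gap $G_x(t)=\max f_x-f_x(t)$. The exponential mechanism (McSherry and Talwar, 2007) samples from the softmax of a multiple of $f_x$.

We replace softmax by $\alpha$-entmax, the prediction map of the Tsallis negentropy, with $\alpha=1+1/r$. At suitable temperatures, this gives the densities
$$p^x_s(t)\ \propto\ [\,R+2s-G_x(t)\,]_+^{\,r}.\tag{1}$$
We consider two cases:

- **Finite domains.** $S$ has $N$ elements, and $D=r=2+\log N$.
- **Convex domains.** $S\subseteq\mathbb R^N$ is convex with nonempty interior, each $f_x$ is concave with compact superlevel sets, $r=2$, and $D=N+2$.

The following result is proved in Appendix B.

**Proposition 4 (Selection without a union bound).** *In both cases, if $R\ge22D$, then (1) is an $(a,180a^2D^2/R^2)$-ladder for every $a>1$. Consequently, for $\delta>0$, one can answer $k$ adaptive selection queries with $(\varepsilon,\delta)$-privacy so that, with probability one, every gap is at most*
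$$\frac{54D\sqrt{kL}+4L}{\varepsilon}.$$

The usual analysis of the exponential mechanism has $D+\log k$ in place of $D$, and it allows a probability of failure.

**Example: Numerical queries.** With $S=\mathbb R$ and $f_x(t)=-|t-q(x)|$, the mechanism adds noise whose density is a squared triangle. This already gives the order $\sqrt{kL}/\varepsilon$ for all $L\le k$, adaptively and with probability one. We next optimize the shape of the noise.

## 4 Derivative Regularizers and the Optimal Ladder

### 4.1 Between total variation and Sobolev regularization

For a density $p$ on $\mathbb R$, define
$$\Omega_a(p)=\sup_m\ \mathbb E_p\big[m'-I(m)/a\big],$$
where $m$ ranges over Lipschitz functions from $\mathbb R$ to $[-1,1]$. The convex conjugate of $I$ is $\log\cosh$, so for smooth $p$ this is $a^{-1}\int p\log\cosh(ap'/p)$. For large slopes it behaves as the total variation $\int|p'|$. For small slopes it behaves as the Sobolev penalty $2a\int((\sqrt p)')^2$.

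Fix $a>1$ and $\theta>0$, and let $R=aK(\theta)$. For $s\ge0$, the map
$$T_s(m)=a\int_0^m\frac{dt}{\theta+I(t)}+sm$$
is an odd increasing bijection from $[-1,1]$ to $[-R-s,R+s]$. Define an even density $p_s$ supported on the latter interval by
$$p_s(T_s(m))\ \propto\ \frac{e^{-sI(m)/a}}{\theta+I(m)}.\tag{2}$$

**Proposition 5 (Optimal ladder).**

*(i) The density $p_0$ minimizes $\Omega_a$ among densities supported on $[-R,R]$, and $\Omega_a(p_0)=\theta/a$.*

*(ii) The densities $p^x_s=p_s(\cdot-q(x))$ form an $(a,\theta)$-ladder.*

The proof is in Appendix C. Part (i) identifies $p_0$ as the $\Omega_a$-regularized prediction for a constant score on $[-R,R]$. Its shape tends to $\cos^2(\pi z/2R)$ as $\theta\to0$ and to the uniform density as $\theta\to\infty$.

**Proof of Proposition 1(a).** The case $\delta=0$ is in §2.1. For $\delta>0$, apply Proposition 3 with $a=(k\theta+L)/\varepsilon_0$. Every error is at most $R+s$, where $R=k(\theta+L/k)K(\theta)/\varepsilon_0$. Taking the infimum over $\theta$ gives
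$$\mathsf E\le\frac{k\Psi(L/k)}{\varepsilon_0}+\frac1\eta,\qquad\mathsf B\le\frac{k\Psi(L/k)}{\varepsilon_0}+\frac L\eta.$$
The minimum of $A/\varepsilon_0+B/\eta$ subject to $\varepsilon_0+\eta=\varepsilon$ is $(\sqrt A+\sqrt B)^2/\varepsilon$. ∎

### 4.2 Properties of the error curve

The following properties are also proved in Appendix C.

**Proposition 6 (Shape of $\Psi$).** *The function $\Psi$ is concave and nondecreasing, and:*

1. *$\sqrt{c/(1+c)}\le\Psi(c)\le\min\{1,\pi\sqrt{2c}\}$.*
2. *$\Psi(c)\sim\pi\sqrt{2c}$ as $c\to0$.*
3. *$\Psi(c)=1$ if and only if $c\ge\log2-\frac12\approx0.193$.*

Hence the optimal expected error is asymptotic to $\pi\sqrt{2kL}/\varepsilon$ when $1\ll L\ll k$. **Approximate privacy improves on pure privacy at leading order exactly when $L/k$ stays below $\log2-\frac12$ by a positive margin.**

## 5 Lower Bounds

Our lower bounds use the column sums of a dataset in $\{0,1\}^{n\times k}$, with $n$ large. The first step replaces an arbitrary mechanism by a single error distribution. Proofs are in Appendix D.

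**Proposition 7 (Reduction to an error distribution).** *For each $n$, let $M_n$ be an $(\varepsilon,\delta)$-private mechanism for the column sums $q$. Let $X$ be a uniformly random dataset and $Z=M_n(X)-q(X)$. For any $\delta'>\delta$ and all large $n$,*
$$\mathbb E\,\varphi(Z+v)\le e^\varepsilon\,\mathbb E\,\varphi(Z)+\delta'\tag{3}$$
*for all $v\in\{\pm1\}^k$ and measurable $\varphi:\mathbb R^k\to[0,1]$.*

Iterating (3) gives, for integers $g\ge1$,
$$\mathbb E\,\varphi(Z+gv)\le e^{g\varepsilon}\big(\mathbb E\,\varphi(Z)+\delta'/\varepsilon\big).\tag{4}$$
We apply this to truncations of $\prod_i(1+v_im(z_i))$, where $m$ attains the supremum that defines $\Omega_a(p_0)$. In this way, **the dual solution for the optimal noise yields an attack on every mechanism**.

**Proposition 8 (Matching lower bound).** *If $k\to\infty$ and $\delta/\varepsilon\to0$, then $\mathsf E\ge(1-o(1))\,k\Psi(L/k)/\varepsilon$. Moreover, $\mathsf B\ge(L-4)/\varepsilon$ for every $k$.*

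Together with part (a), this proves Proposition 1(b). Since $\mathsf B\ge\mathsf E$, it also shows that our bound on $\mathsf B$ is within a factor $4+o(1)$ of optimal in this limit. The factor is $1+o(1)$ if $L/k\to0$ or $L/k\to\infty$. Proposition 1(c) is the central limit version of the same duality and is proved in Appendix E.

## 6 Adaptive Data Analysis

Suppose the $n$ rows are independent samples from a population, and the analyst asks for the population means of $k$ adaptively chosen functions with values in $[0,1]$.

We use the transfer theorem of Jung et al. (2020). Suppose an $(\varepsilon,\delta)$-private mechanism is within $\tau_0$ of all sample means except with probability $\zeta_0$. Then, for any $c_1,c_2>0$, it is within $\tau_0+e^\varepsilon-1+c_1+2c_2$ of all population means except with probability $\zeta_0/c_1+\delta/c_2$.

**Proposition 9 (Sample size).** *For $\tau,\zeta\in(0,\frac12)$, all $k$ population means can be estimated within $\tau$, with probability at least $1-\zeta$, using*
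$$n=O\!\left(\frac{\sqrt{k\log(1/\zeta)}+\log(1/\zeta)}{\tau^2}\right)$$
*samples.*

**Proof.** Take $\varepsilon=c_2=\tau/8$, $c_1=\tau/4$, and $\delta=\varepsilon\zeta$, so that $L=2+\log(1/\zeta)$. Apply Proposition 1(a) to the sample sums. For the stated $n$, it gives $\tau_0\le\tau/4$ and $\zeta_0=0$. ∎

For constant $\zeta$, this is $O(\sqrt k/\tau^2)$, with no logarithmic factor. The bound of Dagan and Kur (2022) depends on $\log(1/(\tau\zeta))$.

## 7 Related Work

**Bounded noise.** The closest work is Dagan and Kur (2022), who add independent noise from one fixed, rapidly vanishing density. Our noise is independent only conditionally on the level. For non-adaptive queries, private selection (Liu and Talwar, 2019) offers another way to reduce failure probabilities, at a constant-factor cost. Epasto et al. (2020) study sparse soft-max functions with worst-case guarantees under $\ell_q$ notions of stability.

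**Optimal noise shapes.** The $\cos^2$ density is the classical minimizer of Fisher information on an interval (see Bickel, 1981). Farokhi and Sandberg (2019) used it as privacy noise. Alghamdi et al. (2023) derived Fisher information minimization as the design rule for independent noise under many compositions. Wei et al. (2026) proved that, for small $\delta$, Gaussian noise is asymptotically optimal for mean squared error among additive mechanisms. Our results concern maximum error and allow arbitrary mechanisms.

**Proof techniques.** The moment computation in Proposition 3 is standard Rényi accounting (Mironov, 2017; Canonne et al., 2020). Our tests are nonlinear relatives of fingerprinting statistics (Bun et al., 2014; Steinke and Ullman, 2016). Those arguments lose constant factors, but apply to much smaller datasets than ours.

## 8 Conclusions and Future Work

We determined the leading term of the optimal maximum error for $k$ private queries, from the approximate regime to the pure one (Proposition 1). Adaptivity costs nothing at this order. The mechanisms use sparse densities with varying support, and the same construction removes the union bound from private selection (Proposition 4).

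Some refinements remain open. We determine $\mathsf B$ only within a factor of four when $L$ is proportional to $k$. For fixed $\delta$, we determine the constant of $\mathsf B$ but not that of $\mathsf E$. Our reduction uses at least exponentially many rows, and it would be useful to know the smallest $n$ for which the same constants are necessary.

## Appendix

### A Proof for ladders (Proposition 3)

Fix an analyst and neighbors $x,x'$. Let $P_s$ and $Q_s$ be the transcript densities at level $s$ on $x$ and $x'$. Integrating out the answers from last to first gives $\int P_s^aQ_{s+1}^{1-a}\le e^{k\theta}$.

Bernoulli's inequality gives $[t-1]_+\le t^a/a$ for $t\ge0$. Applying it to $t=e^{-\varepsilon_0}P_s/Q_{s+1}$, we get, for every event $A$,
$$P_s(A)-e^{\varepsilon_0}Q_{s+1}(A)\le\frac{e^{k\theta-(a-1)\varepsilon_0}}a\le e^{1-L}\varepsilon\le\frac\delta2.$$
Here we used $a\ge L/\varepsilon_0\ge1/\varepsilon$.

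Let $\omega_s$ be the probability of level $s$, and let $\bar s=\lfloor L/\eta\rfloor$. Then
$$\omega_{\bar s}=\frac{e^\eta-1}{e^{\eta(\bar s+1)}-1}\le\frac{2\varepsilon}{e^L-1}\le\frac{2\delta}{e^2-1}\le\frac\delta2 .$$
Since $\omega_s=e^\eta\omega_{s+1}$ for $s<\bar s$,
$$\sum_s\omega_sP_s(A)\le e^{\varepsilon_0+\eta}\sum_{s<\bar s}\omega_{s+1}Q_{s+1}(A)+\delta.$$
This is the privacy claim. Truncation lowers the mean of a geometric variable, so $\mathbb E[s]\le1/(e^\eta-1)\le1/\eta$. ∎

### B Proof for the entmax mechanism (Proposition 4)

Let $Y=[R+2s+2-G_{x'}]_+$ and $\rho=\max Y\ge R$. Expectations are under $p^{x'}_{s+1}\propto Y^r$. Since $|G_x-G_{x'}|\le2$,
$$Y-4\le[R+2s-G_x]_+\le Y.$$
Hence $p^x_s\ll p^{x'}_{s+1}$. On $\{Y>0\}$, their ratio is $(1-U)/(1-\mathbb EU)$, where
$$U=1-\big([R+2s-G_x]_+/Y\big)^r,\qquad0\le U\le\min\{1,4r/Y\}.$$
It follows that
$$V:=\mathbb EU^2\le16r^2\,\frac{\int_{Y>0}Y^{r-2}}{\int Y^r}.$$

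In the finite case, Hölder's inequality bounds the last fraction by $N^{2/r}(\sum Y^r)^{-2/r}\le e^2/\rho^2$.

In the convex case, concavity gives $\operatorname{vol}\{Y>t\rho\}\ge(1-t)^N\operatorname{vol}\{Y>0\}$ for $0<t<1$. Integrating against $2\rho^2t\,dt$ bounds the fraction by $(N+1)(N+2)/(2\rho^2)$.

In both cases $V\le120D^2/R^2\le1/4$, so $\mathbb EU\le1/2$. Now
$$\mathbb E(1-U)^a\le\mathbb Ee^{-aU}\le e^{-a\mathbb EU+a^2V/2},\qquad(1-\mathbb EU)^{-a}\le e^{a\mathbb EU+aV}.$$
The product of these bounds is at most $e^{3a^2V/2}$, which proves the ladder property.

Finally, take $\varepsilon_0=\eta=\varepsilon/2$, $a=4L/\varepsilon$, and $R=54D\sqrt{kL}/\varepsilon$. Then $k\theta\le L$ and $a\varepsilon_0=2L$, so Proposition 3 applies. Every gap is at most $R+2s\le R+4L/\varepsilon$. ∎

### C Proofs for the optimal ladder

We use $I'=\operatorname{artanh}$ and $m^2/2\le I(m)\le m^2$.

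#### C.1 Proof of Proposition 5

Write $p_s=e^{-F_s}/C_s$, where $F_s=+\infty$ outside $[-R-s,R+s]$ and
$$F_s(T_s(m))=\log(\theta+I(m))+sI(m)/a.$$
Differentiating in $m$ gives $F_s'(T_s(m))=I'(m)/a$. Thus $F_s$ is convex.

(i) Let $m_*=T_0^{-1}$, extended by $\pm1$ outside $[-R,R]$. On $(-R,R)$ we have $m_*'-I(m_*)/a=\theta/a$. Hence $\Omega_a(p)\ge\theta/a$ for every density supported there. For $p_0$ and any admissible $m$, integration by parts gives
$$\mathbb E_{p_0}[m'-I(m)/a]=p_0(R)\big(m(R)-m(-R)\big)+\tfrac1a\,\mathbb E_{p_0}[mI'(m_*)-I(m)].$$
Both terms are maximized by $m=m_*$, so $\Omega_a(p_0)=\theta/a$.

(ii) Let $|v|\le1$. The support of $p_s(\cdot-v)$ lies in that of $p_{s+1}$. Take $y=T_{s+1}(m)=T_s(m)+m$ with $|m|<1$, and let $b=I'(m)$. The tangent inequality for $F_s$ at $T_s(m)$ gives
$$F_s(y-v)\ge F_s(T_s(m))+\frac{b(m-v)}a=F_{s+1}(y)+\frac{bm-I(m)-bv}a .$$
By the Fenchel–Young equality, $bm-I(m)=\log\cosh b$. Using also the convexity of $v\mapsto e^{bv}$ on $[-1,1]$,
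$$e^{a(F_{s+1}(y)-F_s(y-v))}\le\frac{e^{bv}}{\cosh b}\le1+vm.$$
Since $m$ is an odd function of $y$ and $p_{s+1}$ is even, integration against $p_{s+1}$ yields
$$\int p_s(y-v)^a\,p_{s+1}(y)^{1-a}\,dy\le(C_{s+1}/C_s)^a.$$

With $\xi(m)=(\theta+I(m))/a$, the substitution $z=T_s(m)$ gives
$$e^{-s\theta/a}\,C_s=a\int_{-1}^1\frac{(1+s\xi(m))\,e^{-s\xi(m)}}{(\theta+I(m))^2}\,dm.$$
The right side decreases in $s$, because $(1+t)e^{-t}$ decreases on $[0,\infty)$. Therefore $(C_{s+1}/C_s)^a\le e^\theta$. ∎

#### C.2 Proof of Proposition 6

The function $\Psi$ is an infimum of increasing affine functions, so it is concave and nondecreasing. The bounds on $I$, together with $\arctan t\ge t/\sqrt{1+t^2}$, give
$$\sqrt{\frac\theta{1+\theta}}\le\sqrt\theta\arctan\frac1{\sqrt\theta}\le\theta K(\theta)\le\min\Big\{1,\pi\sqrt{\theta/2}\Big\}.\tag{5}$$

For item 1, the upper bounds follow by taking $\theta\to\infty$ and $\theta=c$. The lower bound follows from $(\theta+c)K(\theta)\ge(\theta+c)K(\theta+c)$ and (5).

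For item 2, the substitution $m=\sqrt\theta\,t$ and dominated convergence give $\sqrt\theta K(\theta)\to\pi/\sqrt2$ as $\theta\to0$. By (5), any $\theta$ with $(\theta+c)K(\theta)\le\pi\sqrt{2c}$ tends to zero with $c$. For such $\theta$,
$$(\theta+c)K(\theta)\ge2\sqrt{c\theta}\,K(\theta)=(1-o(1))\,\pi\sqrt{2c}.$$

For item 3, let $c_*=\int_0^1I=\frac12\int_0^2t\log t\,dt=\log2-\frac12$. Jensen's inequality gives $K(\theta)\ge1/(\theta+c_*)$, so $\Psi(c)=1$ for $c\ge c_*$. For $c<c_*$ and large $\theta$, we have $(\theta+c)K(\theta)=1+(c-c_*)/\theta+O(\theta^{-2})<1$. ∎

### D Proofs for lower bounds

#### D.1 Proof of Proposition 7

Fix $v$. Let $w=(\mathbf 1-v)/2\in\{0,1\}^k$, and let $\bar w$ be its complement. Obtain $X'$ from $X$ by complementing a uniformly chosen row equal to $w$, or set $X'=X$ if there is none. With probability tending to one, $q(X')=q(X)+v$.

Let $N_w(x)$ count the rows of $x$ equal to $w$. Counting preimages gives
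$$\Pr(X'=x)\ge\Pr(X=x)\,\frac{N_{\bar w}(x)}{N_w(x)+1}.$$
The fraction tends to one in probability as $n\to\infty$. Thus the total variation distance between the laws of $X$ and $X'$ tends to zero. Uniformly in $\varphi$,
$$\mathbb E\varphi(Z+v)=\mathbb E\varphi\big(M_n(X')-q(X)\big)+o(1)\le e^\varepsilon\,\mathbb E\varphi(Z)+\delta+o(1),$$
where privacy is applied conditionally on $(X,X')$. There are finitely many $v$, so (3) follows. ∎

#### D.2 Choice of the test

Let $m_\theta:[-1,1]\to[-1,1]$ be the inverse of
$$u_\theta(m)=\frac1{K(\theta)}\int_0^m\frac{dt}{\theta+I(t)},$$
extended by $\pm1$ to $\mathbb R$. On $(-1,1)$ we have $m_\theta'=K(\theta)(\theta+I(m_\theta))$.

For $m=m_\theta(u)\in(0,1)$, the bound $I(t)\ge t^2/2$ gives $1-u\le2(1-m)/(K(\theta)m)$. Since $\operatorname{artanh}m\le m/(1-m)$,
$$|(\log m_\theta')'(u)|=K(\theta)\,|\operatorname{artanh}m_\theta(u)|\le\frac2{1-|u|}.$$
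Fix $\kappa\in(0,\frac1{10})$. Using $m_\theta'(0)=\theta K(\theta)\le1$, we obtain, on $|u|\le1-\kappa$,
$$m_\theta'\le\kappa^{-2},\qquad I(m_\theta)\le\theta\kappa^{-2},\qquad\log(\theta+I(m_\theta))\text{ is }(2/\kappa)\text{-Lipschitz}.\tag{6}$$

For $c>0$, let $\gamma=\kappa^2/2$ and $\theta_j=\kappa^2c(1+\gamma)^j$. Let $J$ be the first index with $\theta_J\ge20c/\kappa$. It depends only on $\kappa$.

**Lemma 10.** *For every $u\in[-1+2\kappa,1-2\kappa]^k$, some $j\le J$ satisfies*
$$\frac1k\sum_iI(m_{\theta_j}(u_i))\le c,\qquad\frac1k\sum_im_{\theta_j}'(u_i)\ge(1-\kappa)\Psi(c).\tag{7}$$

**Proof.** Call the first average $\bar I_j$. The second equals $K(\theta_j)(\theta_j+\bar I_j)$. By (6), $\bar I_0\le c$. Take the largest $j\le J$ with $\bar I_j\le c$.

If $j=J$, then (5) and $\Psi(c)^2\le\min\{1,20c\}$ give
$$(\theta_JK(\theta_J))^{-2}\le1+\frac\kappa{20c}\le(1+\kappa)\Psi(c)^{-2},$$
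which suffices.

Otherwise $\bar I_{j+1}>c$. Comparing integrands shows that $u_{\theta_j}\le(1+\gamma)u_{\theta_{j+1}}$ on $[0,1]$. Hence $|m_{\theta_{j+1}}(t)|\le|m_{\theta_j}((1+\gamma)t)|$. Since $(1+\gamma)(1-2\kappa)\le1-\kappa$, (6) gives
$$\theta_j+c<\theta_j+\bar I_{j+1}\le e^{2\gamma/\kappa}(\theta_j+\bar I_j)=e^\kappa(\theta_j+\bar I_j).$$
Multiply by $K(\theta_j)$ and use the definition of $\Psi$. ∎

#### D.3 Proof of Proposition 8

**Parameters.** Fix $\kappa$, and fix $\lambda$ large enough that $3(J+1)e^{-\kappa\lambda}\le\kappa$. Let $L_0=\min\{L,k\}$, which tends to infinity, and set
$$c=\frac{(1-\kappa)L_0}k,\qquad R=\frac{(1-\kappa)^2k\Psi(c)}\varepsilon,\qquad g=\lceil\lambda/\varepsilon\rceil,\qquad h=\frac gR,\qquad W=e^{L_0-3}.$$
Then $\lambda\le g\varepsilon\le\lambda+1$. Proposition 6 gives $\varepsilon R\to\infty$, so $h\to0$. Given any private mechanisms $M_n$, take $Z$ from Proposition 7 with $\delta'=\varepsilon/W>\delta$.

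Let $A_j$ be the set of $z$ with $\|z\|_\infty\le(1-2\kappa)R$ such that $u=z/R$ satisfies (7) for the index $j$. By Lemma 10, these sets cover the cube $\|z\|_\infty\le(1-2\kappa)R$. Fix $j$, write $m=m_{\theta_j}$, and define
$$w(z,v)=\prod_i\big(1+v_i\,m(z_i/R)\big)\ge0.$$
Let $v$ be uniform on $\{\pm1\}^k$ and independent of $Z$. Then $\mathbb E_vw(z,v)=1$ for all $z$. Applying (4) to $\min\{w(\cdot,v)/W,1\}$ and averaging over $v$ gives
$$\mathbb E\min\{w(Z+gv,v),W\}\le2e^{g\varepsilon}.\tag{8}$$

**The shifted test.** Fix $z\in A_j$ and $u=z/R$. All $o(1)$ terms below are uniform in $z$ and $j$. Define
$$d_i=\frac{m(u_i+h)-m(u_i-h)}2,\qquad\tilde m_i=\frac{m(u_i+h)+m(u_i-h)}{2(1+d_i)}.$$
For either sign of $v_i$, we have $1+v_im(u_i+hv_i)=(1+d_i)(1+v_i\tilde m_i)$. Thus $w(z+gv,v)=\Lambda e^{\ell(v)}$, where
$$\Lambda=\prod_i(1+d_i),\qquad\ell(v)=\sum_i\log(1+v_i\tilde m_i).$$

By (6), $d_i=(1+o(1))\,h\,m'(u_i)=o(1)$. With (7), for large $k$,
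$$\log\Lambda\ge(1-o(1))\,hk(1-\kappa)\Psi(c)=(1-o(1))\frac{g\varepsilon}{1-\kappa}\ge(1+\kappa)g\varepsilon.$$

Next, $|\tilde m_i|\le m(|u_i|+h)$. Using (6), (7), and $\theta_j\le40c/\kappa$,
$$\sum_iI(\tilde m_i)\le k\big(e^{2h/\kappa}(\theta_j+c)-\theta_j\big)=(1-\kappa+o(1))L_0.$$

Let $\tilde P$ have density $e^{\ell}$ with respect to the uniform law of $v$. Under $\tilde P$, the signs are independent with means $\tilde m_i$. Hence $\ell$ has mean $\sum_iI(\tilde m_i)$ and variance
$$\sum_i(1-\tilde m_i^2)\operatorname{artanh}^2\tilde m_i\le\sum_i\tilde m_i^2\le2\sum_iI(\tilde m_i).$$
The first inequality is $|b|\le|\sinh b|$ at $b=\operatorname{artanh}\tilde m_i$. Chebyshev's inequality gives $\tilde P(\ell\le(1-\kappa/2)L_0)\to1$. Since $g\varepsilon$ is bounded, for large $k$,
$$\mathbb E_v\min\{\Lambda e^\ell,W\}=\mathbb E_{\tilde P}\min\{\Lambda,We^{-\ell}\}\ge(1-o(1))\min\{\Lambda,e^{\kappa L_0/2-3}\}\ge\tfrac23e^{(1+\kappa)g\varepsilon}.$$

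**Conclusion.** Comparing with (8) gives $\Pr(Z\in A_j)\le3e^{-\kappa\lambda}$. Summing over $j$, we get $\Pr(\|Z\|_\infty\le(1-2\kappa)R)\le\kappa$. Hence $\mathsf E\ge(1-\kappa)(1-2\kappa)R$ for large $k$. By Proposition 6,
$$\Psi(c)\ge(1-\kappa)\Psi(L_0/k)=(1-\kappa)\Psi(L/k).$$
Letting $\kappa\to0$ proves the first claim.

For the second claim, suppose $\|Z\|_\infty\le B$ almost surely. After a change of sign if necessary, $\Pr(Z_1\ge0)\ge\frac12$. Apply (4) with $v_1=1$, $g=\lfloor B\rfloor+1$, and $\varphi=\mathbf 1\{z_1>B\}$. This gives $\frac12\le e^{(B+1)\varepsilon}\delta'/\varepsilon$. Letting $\delta'\downarrow\delta$ yields $B\varepsilon\ge L-2-\log2-\varepsilon\ge L-4$. ∎

### E Proof for fixed privacy parameters (Proposition 1(c))

Let $\Phi$ be the standard normal distribution function, and let
$$\Delta(\mu)=\sup_t\{\Phi(\mu-t)-e^\varepsilon\Phi(-t)\}.$$
This function is continuous and strictly increasing for $\mu>0$, and $\Delta(1/\sigma)=\delta$ (Balle and Wang, 2018).

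**Upper bound.** Fix $\mu<1/\sigma$ and let $R=\pi\sqrt k/\mu$. Add independent noise with density $p(z)=R^{-1}\cos^2(\pi z/2R)$ on $[-R,R]$.

Since $p$ is even and log-concave, the optimal tests between $p$ and $p(\cdot-v)$ are threshold tests, and their power increases with $|v|$. Each answer is therefore at least as hard to test as the pair $(p,p(\cdot-1))$. Such testing guarantees tensorize under adaptive composition (Dong et al., 2022). It thus suffices to bound
$$\mathbb E_P[1-e^\varepsilon\,dQ/dP]_+,\qquad P=p^{\otimes k},\quad Q=p(\cdot-1)^{\otimes k}.$$

After rescaling by $R$, the density has a Lipschitz, compactly supported square root. Its location family is therefore differentiable in quadratic mean, with Fisher information $\pi^2$. The shift is $\mu/(\pi\sqrt k)$. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), $\log(dQ/dP)$ converges in law under $P$ to $\mathcal N(-\mu^2/2,\mu^2)$. The displayed expectation tends to $\Delta(\mu)<\delta$. Hence $\mathsf B\le R$ for large $k$.

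**Lower bound.** Fix $\mu>0$ and $\kappa\in(0,1)$, and let $R=\pi\sqrt k/\mu$. Suppose $\mathsf B<(1-\kappa)R$ for infinitely many $k$. For these $k$, Proposition 7 with $\delta'=\delta+1/k$ gives $Z$ satisfying (3) and $\|Z\|_\infty\le(1-\kappa)R$.

Let $b(t)=\tan(\pi t/2R)$. Let $v$ be uniform on $\{\pm1\}^k$ and $\Gamma$ standard normal, independent of each other and of $Z$. For $\|z\|_\infty\le(1-\kappa/2)R$, define
$$\rho(z)^2=\kappa k+\sum_ib(z_i)^2,\qquad H(z,v)=\frac{\sum_iv_ib(z_i)+\sqrt{\kappa k}\,\Gamma}{\rho(z)}.$$
The $b(z_i)$ are bounded and $\rho(z)^2\ge\kappa k$. By the Berry–Esseen theorem, $H(z,v)$ is asymptotically standard normal, uniformly in $z$.

Now replace $z$ by $z+v$, where $\|z\|_\infty\le(1-\kappa)R$. The denominator changes by a factor $1+O(k^{-1/2})$. By Taylor's theorem, the numerator increases by $\sum_ib'(z_i)+O(1)$, and
$$\frac{\sum_ib'(z_i)}{\rho(z)}=\frac\pi{2R}\cdot\frac{(1-\kappa)k+\rho(z)^2}{\rho(z)}\ge\mu\sqrt{1-\kappa}.$$

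Apply (3) to $\varphi(z)=\Pr_\Gamma(H(z,v)>t)$, extended by zero, and average over $v$. In the limit,
$$\Phi(\mu\sqrt{1-\kappa}-t)\le e^\varepsilon\Phi(-t)+\delta\qquad\text{for every }t.$$
Hence $\mu\sqrt{1-\kappa}\le1/\sigma$. It follows that $\liminf\mathsf B/\sqrt k\ge(1-\kappa)^{3/2}\pi\sigma$, and letting $\kappa\to0$ completes the proof. ∎
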